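# Nearly Dimension-Free Sample Approximation of Nonmonotone Stochastic Variational Inequalities with Independent Random Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations are needed to solve a stochastic variational inequality problem when no monotonicity is available. Suppose that the feasible set is compact and convex, and that the integrand is known, continuous, bounded and Lipschitz in the random vector. Suppose also that this vector has $k$ bounded independent components with arbitrary unknown distributions. We prove that $\epsilon^{-2}\,\mathrm{polylog}(k/\epsilon)$ iid observations suffice to reach residual $\epsilon$, whatever the number of decision variables, and that the failure probability then decays exponentially with prefactor 2. Under the same assumptions, sample average approximation can need order $k/\epsilon^2$ observations. For independent blocks of dimension at most $d$, our bound is multiplied by $d$. The result concerns sample size only: the estimator comes from a minimax argument and is not claimed to be efficiently computable. We give applications to stochastic complementarity problems and to stochastic programs with stochastic constraints.

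*Keywords*: Stochastic variational inequality; sample complexity; exponential convergence; mutual information.

## 1. Introduction

Let $\mathcal K\subset\mathbb R^n$ be closed and convex, let $\Xi\subset\mathbb R^k$ be compact, and let $F:\mathcal K\times\Xi\to\mathbb R^n$ be a known continuous function. For a probability law $Q$ on $\Xi$, write $F_Q(x):=\mathbb E_Q[F(x,\xi)]$. We study the stochastic variational inequality problem (SVIP)

$$0\in F_P(x)+\mathcal N_{\mathcal K}(x),\tag{1.1}$$

where $\mathcal N_{\mathcal K}$ is the normal cone and the law $P$ is accessible only through an iid sample $\xi^1,\dots,\xi^N$. The quality of a point $x\in\mathcal K$ is measured by its residual

$$r(x):=\operatorname{dist}\big(0,F_P(x)+\mathcal N_{\mathcal K}(x)\big).$$

The model covers traffic and market equilibria, Nash equilibria and the optimality conditions of nonconvex stochastic programs (Facchinei and Pang, 2003). Many of these problems are not monotone.

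A natural approach is to construct a law $Q$ from the sample and solve the *approximate problem*

$$0\in F_Q(x)+\mathcal N_{\mathcal K}(x).\tag{1.2}$$

Taking $Q$ to be the empirical law gives the sample average approximation (SAA) method, analyzed by Gürkan *et al.* (1999) and Shapiro (2003). Xu (2010) proved, without monotonicity, that the probability of an SAA error larger than $\epsilon$ is at most $c(\epsilon)e^{-N\beta(\epsilon)}$. His proof rests on uniform convergence. The resulting prefactor $c(\epsilon)$ is exponential in $n$, so the bound becomes informative only when $N$ is of order $n/\epsilon^2$ or more.

Bounds free of $n$ are known when the operator has additional structure. Stochastic approximation provides them under monotonicity (Juditsky *et al.*, 2011), pseudomonotonicity (Iusem *et al.*, 2017) and weak Minty conditions (Alacaoglu *et al.*, 2024). For smooth gradient fields it needs order $\epsilon^{-4}$ or $\epsilon^{-3}$ observations, depending on the smoothness assumed (Arjevani *et al.*, 2023). These methods follow a short path to a solution. For general variational inequalities, finding a solution can take exponentially many evaluations (Hirsch *et al.*, 1989).

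One can instead use the structure of $\xi$. If its components are independent, a discretization of $P$ can be learned in total variation, at a cost at least linear in $k$ (Guo *et al.*, 2021). For arbitrary dependence one can try to correct $Q$ adaptively by private multiplicative weights (Hardt and Rothblum, 2010; Bassily *et al.*, 2016). The sample size for that method is of order $\sqrt k/\epsilon^3$, up to logarithms, already for scalar queries.

In this paper we show that, when $\xi$ has independent components, neither structure on the operator nor polynomial dependence on a dimension is necessary. Suppose that $\mathcal K$ is compact and that $\xi\in[-1,1]^k$ consists of independent blocks of dimension at most $d$. Let $F$ be bounded by $M$, be $\Lambda$-Lipschitz in $\xi$, and have variance at most $\sigma^2$. For $\epsilon\le M$, Theorem 2.2 gives a data-dependent law $Q$ and a solution $x^N$ of (1.2) such that

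$$\operatorname{Prob}\{r(x^N)>\epsilon\}\le 2e^{-N/N_0},\qquad N_0=C\,d\,\ell^3\Big(\frac{\sigma^2}{\epsilon^2}+\ell\Big),\quad \ell=\log\frac{2k(M+\Lambda)}{\epsilon}.\tag{1.3}$$

Neither $n$ nor a modulus of continuity in $x$ appears. For $d=1$ the bound is optimal up to logarithmic factors, since estimating a single mean takes order $\sigma^2/\epsilon^2$ observations. SAA can need order $k/\epsilon^2$ observations, even if it uses the product of the empirical marginals (Proposition 2.1). Fully dependent data are covered by $d=k$. The bound is then still free of $n$, but it is linear in $k$.

The proof is Bayesian. We first imagine an adviser who knows $P$ and sends messages about it, paying a price for each unit of information. Once no message is worth its price, the expectation of any function chosen from the past messages is accurately known. The main step shows that, for independent data, the adviser can be replaced by a sample. The replacement is slightly imperfect, but the remaining profit can be halved in each round, so logarithmically many rounds suffice.

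Several ingredients are borrowed. The priced objective is a form of the information bottleneck (Ahlswede and Körner, 1975; Tishby *et al.*, 1999). Conditioning until little remains to be learned is the idea behind the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012). Our coupling is built coordinate by coordinate as in Marton (1986), and plays a role similar to that of reverse hypercontractivity in Liu *et al.* (2020). Elder (2016) studied the Bayesian form of adaptive data analysis and showed why conditioning on the whole sample can fail.

We close with notation. The Euclidean norm is $\|\cdot\|$, logarithms are natural, and $C$ denotes absolute constants. For a random vector $U$, $\operatorname{Var}U:=\mathbb E\|U-\mathbb EU\|^2$. We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. Besides the chain rule and data processing, we use the standard bound

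$$I(U;V\mid G)\le \mathbb E\,D\big(\operatorname{law}(U\mid V,G)\,\|\,\pi_G\big),\tag{1.4}$$

which holds for every law $\pi_G$ depending only on $G$.

## 2. Convergence Analysis of the Approximate Problem

If $x$ solves (1.2), then

$$r(x)\le\|F_P(x)-F_Q(x)\|.\tag{2.1}$$

Thus $Q$ has to be accurate at only one point, although that point depends on $Q$. We call such a law *self-validating*. We first construct one for finitely valued data, and then derive the rate of convergence.

### 2.1. *Existence of a self-validating law*

In this subsection $\Xi=\mathcal A_1\times\dots\times\mathcal A_J$, where $|\mathcal A_j|\le e^h$ and $h\ge1$. Until Theorem 2.1, $P$ is a random product law on $\Xi$, drawn from a known prior with finite support.

A *batch* $S$ consists of $N_1$ independent observations from $P$. We view it as an array with $J$ columns and $m:=JN_1$ entries, which are independent given $P$. For $\rho\in(0,1)$, a *thinned batch* $T_\rho$ is obtained by keeping each entry independently with probability $\rho$ and replacing it by a blank $*$ otherwise.

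A *message* is a finitely valued random variable, which may depend on $P$ in any way. Unless stated otherwise, batches are *fresh*: given $P$, they are independent of the messages under consideration.

**Definition 2.1.** The *gain* remaining after a message $G$ is

$$\Gamma(\rho\mid G):=\sup_Y\Big\{I(Y;T_\rho\mid G)-\tfrac12I(Y;P\mid G)\Big\},$$

where $Y$ ranges over all messages generated from $(P,G)$.

The gain is nonnegative. It is nondecreasing in $\rho$ by data processing, and it is at most the entropy of $T_\rho$, hence at most $m(h+1)$. Applying the chain rule to pairs $(Z,Y)$ gives, for every message $Z$,

$$\Gamma(\rho\mid G,Z)\le\Gamma(\rho\mid G)-\Big[I(Z;T_\rho\mid G)-\tfrac12I(Z;P\mid G)\Big].\tag{2.2}$$

The first lemma says that a biased thinned batch can be produced cheaply from a slightly denser unbiased one. Fix $\delta,\beta\in(0,1/2]$ and a number

$$A\ge\frac3\delta\Big(2+h+\log\frac1\beta\Big).$$

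Let $\Pi_0$ be the Markov kernel that acts independently on each entry in two steps:

1. A nonblank entry is blanked with probability $\delta$.
2. If the entry is now blank, then with probability $\beta$ it is replaced by a uniform symbol from its alphabet.

It is essential that $\Pi_0$ does not depend on $P$.

**Lemma 2.1.** *Fix a product law $P$, let $\rho=(1-\delta)\rho'$, and let $P_\rho$ and $P_{\rho'}$ be the laws of the corresponding thinned batches. For every law $\nu\ll P_\rho$ there is a Markov kernel $\Pi$ that carries $P_{\rho'}$ to $\nu$ and satisfies*

$$\mathbb E_{T\sim P_{\rho'}}D\big(\Pi(T,\cdot)\,\|\,\Pi_0(T,\cdot)\big)\le A\,D(\nu\|P_\rho)+2\beta m.$$

**Proof.** We first treat one entry, with alphabet $\mathcal A$ and law $p$. Let $p_\rho$ be its thinned law, let $q\ll p_\rho$ be the target law on $\mathcal A\cup\{*\}$, and put $\Delta:=D(q\|p_\rho)$. For $u\in\mathcal A$ with $p(u)>0$, set $t(u):=q(u)/(\rho p(u))$. The elementary inequality $t\log t-t+1\ge\frac13\min\{|t-1|^2,|t-1|\}$ yields

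$$\sum_{u\in\mathcal A}\rho p(u)\min\{|t(u)-1|^2,|t(u)-1|\}\le3\Delta.\tag{2.3}$$

We modify the two steps of $\Pi_0$. In the first step, keep the symbol $u$ with probability

$$a(u):=\min\{1,(1-\delta)t(u)\}.$$

After this step $u$ has mass $\min\{q(u),\rho'p(u)\}$, and the blank has mass $q(*)+\alpha$, where

$$\alpha:=\sum_{u\in\mathcal A}\big(q(u)-\rho'p(u)\big)_+.$$

In the second step, replace a blank by $u$ with probability $(q(u)-\rho'p(u))_+/(q(*)+\alpha)$. The output then has law $q$.

By the chain rule and data processing, the mean relative entropy with respect to $\Pi_0$ is at most the sum of the contributions of the two steps. For the first step, note that $|a(u)-(1-\delta)|\le(1-\delta)\min\{|t(u)-1|,1\}$. Bounding relative entropy by the $\chi^2$ divergence, and using (2.3) and $\rho'\le2\rho$, we find that this step contributes at most

$$\sum_u\rho'p(u)\frac{(a(u)-(1-\delta))^2}{\delta(1-\delta)}\le\frac{6\Delta}\delta .$$

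Bounding relative entropy by cross-entropy, the second step contributes at most

$$\alpha\log\frac{|\mathcal A|}\beta+\log\frac1{1-\beta}\le\alpha\Big(h+\log\frac1\beta\Big)+2\beta.$$

Only symbols with $t(u)-1>\delta$ contribute to $\alpha$, each by at most $\rho p(u)(t(u)-1)$. Hence $\alpha\le3\Delta/\delta$ by (2.3). The total for one entry is therefore at most $A\Delta+2\beta$.

For the whole array, process the entries in order. At entry $i$, take as the target $q$ the conditional law of that entry under $\nu$, given the outputs already produced. The $i$th input is independent of those outputs, so the output array has law $\nu$. The relative entropies add by the chain rule, and the expected values of $\Delta$ sum to $D(\nu\|P_\rho)$. □

We now replace messages that depend on $P$ by messages computed from data.

**Lemma 2.2.** *Let $\rho=(1-\delta)\rho'$ and $A\rho\le1/2$. For any messages $G$ and $Y$, there is a message $Z$, generated from $G$ and one fresh batch only, such that*

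$$I(Z;T_{\rho'}\mid G)-\tfrac12I(Z;P\mid G)\ \ge\ I(Y;T_\rho\mid G)-\tfrac12I(Y;P\mid G)-2\beta m.$$

**Proof.** Take a fresh batch $S$ and draw $Z$ from the conditional law of $Y$ given $(S,G)$, using new randomness. Then $(G,S,Z)$ and $(G,S,Y)$ have the same law. Put $\kappa:=I(Z;S\mid P,G)$. Since $Z$ is independent of $P$ given $(S,G)$,

$$I(Z;P\mid G)+\kappa=I(Z;S\mid G)=I(Y;S\mid G)\le I(Y;P\mid G).\tag{2.4}$$

Let $T^\circ$ be obtained by thinning this same batch $S$ with parameter $\rho$. The equality of laws gives

$$I(Z;T^\circ\mid G)=I(Y;T_\rho\mid G).\tag{2.5}$$

We also have the Shearer-type inequality

$$I(Z;T^\circ\mid P,G)\le\rho\kappa.\tag{2.6}$$

To see this, enumerate the entries as $S_1,\dots,S_m$. They are independent given $(P,G)$, and conditioning reduces entropy. So for each fixed set $E$ of indices,

$$I(Z;S_E\mid P,G)\le\sum_{i\in E}I(Z;S_i\mid S_1,\dots,S_{i-1},P,G).$$

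The set of kept entries is independent of $(Z,S,P,G)$ and contains each index with probability $\rho$. Averaging over it proves (2.6).

Now let $T'$ be a thinned batch with parameter $\rho'$, independent of $(G,Z)$ given $P$. For each value of $(Z,P,G)$, apply Lemma 2.1 with $\nu=\operatorname{law}(T^\circ\mid Z,P,G)$, and let $T''$ be the output of the resulting kernel on input $T'$. Then $(G,Z,T'')$ has the law of $(G,Z,T^\circ)$. Moreover, $\mathbb E D(\nu\|P_\rho)=I(Z;T^\circ\mid P,G)$. Since $\Pi_0$ depends on neither $Z$ nor $P$, (1.4) and (2.6) give

$$I(Z;T''\mid T',G)\le I(Z,P;T''\mid T',G)\le A\rho\kappa+2\beta m\le\frac\kappa2+2\beta m.$$

By (2.5) and the chain rule,

$$I(Y;T_\rho\mid G)=I(Z;T''\mid G)\le I(Z;T'\mid G)+\frac\kappa2+2\beta m.$$

Bounding $\kappa$ by (2.4) completes the proof. □

The next lemma explains why a small gain is useful.

**Lemma 2.3.** *Let $\varphi:\Xi\to\mathbb R^n$ be a function determined by $G$, with $\|\varphi\|\le M$ and $\operatorname{Var}_P\varphi\le\sigma^2$ almost surely. Put $v:=\mathbb E_P[\varphi(\xi)]$. If $n_0$ is a positive integer with $\rho N_1\ge2n_0$, then*

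$$\mathbb E\big\|v-\mathbb E[v\mid G]\big\|^2\le36M^2\,\Gamma(\rho\mid G)+\frac{12\sigma^2}{n_0}+12M^2Je^{-n_0/4}.$$

**Proof.** Denote the left side by $V$. For $\|b\|\le1/2$, let $w_b$ be the law of $n$ independent signs with mean vector $b$. Put $b=v/(2M)$ and consider the message $W\sim w_b$.

We first bound $I(W;P\mid G)$ from below. Let $b'$ be a conditionally independent copy of $b$ given $G$, and let $\bar w:=\mathbb E[w_b\mid G]$. Two signs with means $s,s'$ have Hellinger affinity at most $(1-(s-s')^2/4)^{1/2}$. Hence $\langle\sqrt{w_b},\sqrt{w_{b'}}\rangle\le e^{-\|b-b'\|^2/8}$. Since $\|b-b'\|\le1$,

$$
\begin{aligned}
I(W;P\mid G)&=\mathbb E D(w_b\|\bar w)\ge\mathbb E\|\sqrt{w_b}-\sqrt{\bar w}\|^2\ge\tfrac12\mathbb E\|\sqrt{w_b}-\sqrt{w_{b'}}\|^2\\
&\ge\mathbb E\big[1-e^{-\|b-b'\|^2/8}\big]\ge\tfrac19\mathbb E\|b-b'\|^2=\frac V{18M^2}.
\end{aligned}\tag{2.7}
$$

Next we estimate $v$ from $T_\rho$. By the Chernoff bound, every column has at least $n_0$ nonblank entries, except with probability at most $Je^{-n_0/4}$. On this event, combine the $i$th nonblank entries of the columns into one vector, for $i=1,\dots,n_0$. Given $P$, $G$ and the positions of the blanks, these vectors are iid with law $P$. Let $\hat v$ be the average of $\varphi$ over them, and set $\hat v=0$ on the exceptional event. Then

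$$\mathbb E\|\hat v-v\|^2\le\frac{\sigma^2}{n_0}+M^2Je^{-n_0/4}.\tag{2.8}$$

The $\chi^2$ bound in each coordinate gives $D(w_b\|w_{\hat b})\le\frac43\|b-\hat b\|^2$ for $\hat b=\hat v/(2M)$. Therefore (1.4) yields

$$I(W;P\mid T_\rho,G)\le\frac{\mathbb E\|\hat v-v\|^2}{3M^2}.\tag{2.9}$$

Finally, $I(W;T_\rho\mid G)=I(W;P\mid G)-I(W;P\mid T_\rho,G)$, so that

$$\Gamma(\rho\mid G)\ge\tfrac12I(W;P\mid G)-I(W;P\mid T_\rho,G).$$

Inserting (2.7)–(2.9) proves the claim. □

We can now prove the existence result. Its statement involves no prior.

**Theorem 2.1.** *To each law $Q$ on $\Xi$, assign in an arbitrary way a function $\varphi_Q:\Xi\to\mathbb R^n$ with $\|\varphi_Q\|\le M$. Let $\mathcal P$ be a set of product laws such that $\operatorname{Var}_P\varphi_Q\le\sigma^2$ for all $P\in\mathcal P$ and all $Q$. Let $0<\epsilon\le M$ and $\ell_0:=\log(2JhM/\epsilon)$. There is a randomized estimator $\hat Q$, using at most*

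$$C\,\ell_0^2\,(h+\ell_0)\Big(\frac{\sigma^2}{\epsilon^2}+\ell_0\Big)$$

*iid observations, such that for every $P\in\mathcal P$,*

$$\mathbb E\,\big\|\mathbb E_P[\varphi_{\hat Q}(\xi)]-\mathbb E_{\hat Q}[\varphi_{\hat Q}(\xi)]\big\|^2\le\epsilon^2.\tag{2.10}$$

**Proof.** We may assume $\sigma\le M$. Call the left side of (2.10) the *risk*. Let $L:=\lceil C_0\ell_0\rceil$, where $C_0$ is a large absolute constant, and set

$$\delta=\frac1L,\qquad\beta=2^{-L},\qquad A=3L(2+h+L),\qquad\rho_t=\frac{(1-\delta)^t}{2A},$$

$$n_0=\lceil48\sigma^2/\epsilon^2\rceil+4L,\qquad N_1=\lceil16An_0\rceil.$$

Then $\rho_L\ge1/(8A)$ and $\rho_LN_1\ge2n_0$. The estimator will use at most $LN_1$ observations, which is within the stated bound.

*Step 1: halving the gain.* Fix a finitely supported prior on $\mathcal P$. We construct messages $G_0,\dots,G_L$, where $G_t$ is computed from at most $t$ batches. Write $\Gamma_t:=\Gamma(\rho_t\mid G_t)$, and let $G_0$ be constant.

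Given $G_t$, choose $Y$ within $\beta m$ of the supremum defining $\Gamma(\rho_{t+1}\mid G_t)$. Let $Z$ be the message given by Lemma 2.2 with $\rho'=\rho_t$. By monotonicity in $\rho$ and (2.2),

$$\Gamma(\rho_{t+1}\mid G_t,Z)\le\Gamma(\rho_t\mid G_t,Z)\le\Gamma_t-\Gamma(\rho_{t+1}\mid G_t)+3\beta m.$$

Thus one of the two choices $G_{t+1}=G_t$ and $G_{t+1}=(G_t,Z)$ satisfies $\Gamma_{t+1}\le(\Gamma_t+3\beta m)/2$. Since $\Gamma_0\le m(h+1)$, we obtain

$$\Gamma_L\le m(h+4)2^{-L}.$$

*Step 2: the Bayes risk.* Let $\hat Q:=\mathbb E[P\mid G_L]$ and $\varphi:=\varphi_{\hat Q}$. In the notation of Lemma 2.3, linearity gives $\mathbb E[v\mid G_L]=\mathbb E_{\hat Q}[\varphi]$. The risk averaged over the prior is therefore at most

$$36M^2m(h+4)2^{-L}+12M^2Je^{-L}+\frac{\epsilon^2}4.$$

Since $m\le CJhL^3M^2/\epsilon^2$, the first two terms sum to at most $CJh^2L^3(M/\epsilon)^42^{-L}\epsilon^2$. This is at most $\epsilon^2/4$ when $C_0$ is large enough. So for every finitely supported prior, some estimator has average risk at most $\epsilon^2/2$. By fixing its internal randomness, we may take this estimator to be deterministic.

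*Step 3: removing the prior.* Let $\mathcal P_0\subset\mathcal P$ be finite. The risk vectors of finite mixtures of deterministic estimators form a convex subset of $\mathbb R^{\mathcal P_0}$. Suppose that it missed the open convex set of vectors whose coordinates are all below $3\epsilon^2/4$. A separating hyperplane would then give a prior on $\mathcal P_0$ under which every estimator has average risk at least $3\epsilon^2/4$, contrary to Step 2. Hence some finite mixture has risk below $3\epsilon^2/4$ throughout $\mathcal P_0$.

The sample size is fixed, $\Xi$ is finite and $\|\varphi_Q\|\le M$. The risk is therefore Lipschitz in $P$, uniformly over all estimators. Taking $\mathcal P_0$ to be a sufficiently fine net of $\mathcal P$ proves (2.10). □

Note that $\hat Q$ is a mixture of product laws. It need not be a product law or be close to $P$.

### 2.2. *Exponential rate of convergence*

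We return to (1.1), where $P$ is fixed and unknown.

**Assumption 2.1.**

(a) $\Xi=\Xi_1\times\dots\times\Xi_J$, where $\Xi_j\subset[-1,1]^{d_j}$ is compact, $1\le d_j\le d$ and $\sum_jd_j=k$. The blocks $\xi_1,\dots,\xi_J$ are independent under $P$.

(b) There is a set $\mathcal X\subset\mathcal K$ such that, for every finitely supported law $Q$ on $\Xi$, problem (1.2) has a solution $x(Q)\in\mathcal X$.

(c) For all $x\in\mathcal X$ and $\xi,\xi'\in\Xi$,

$$\|F(x,\xi)\|\le M,\qquad\|F(x,\xi)-F(x,\xi')\|\le\Lambda\|\xi-\xi'\|_\infty,\qquad\operatorname{Var}_PF(x,\cdot)\le\sigma^2.$$

When $\mathcal K$ is nonempty and compact, (b) holds with $\mathcal X=\mathcal K$ by Brouwer's theorem. The selection $Q\mapsto x(Q)$ is arbitrary but fixed in advance. The estimator may use this selection, the block structure and the constants in (c). The choice $\sigma=M$ is always admissible.

**Theorem 2.2.** *Let Assumption 2.1 hold, let $0<\epsilon\le M$, and let $N_0$ be as in (1.3). For every $N$ there is a randomized rule that maps an iid sample of size $N$ to a finitely supported law $Q^N$, such that $x^N:=x(Q^N)$ satisfies*

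$$\operatorname{Prob}\{r(x^N)>\epsilon\}\le\operatorname{Prob}\big\{\|F_P(x^N)-F_{Q^N}(x^N)\|>\epsilon\big\}\le2e^{-N/N_0}.\tag{2.11}$$

*The same rule works for all $P$ satisfying Assumption 2.1.*

**Proof.** The first inequality follows from (2.1). For the second, partition each $\Xi_j$ by a grid of mesh $\epsilon/(2\Lambda)$, and round each block to a fixed point of $\Xi_j$ in its cell. The rounded vector has a product law $P'$, and each block takes at most $e^h$ values, where $h=d\log(3+4\Lambda/\epsilon)$. On $\mathcal X$ we have

$$\|F_P-F_{P'}\|\le\epsilon/2,\qquad\operatorname{Var}_{P'}F\le(\sigma+\epsilon/2)^2.$$

From now on all observations are rounded.

Apply Theorem 2.1 with $\varphi_Q=F(x(Q),\cdot)$ and accuracy $\epsilon/16$, taking for $\mathcal P$ all product laws on the grid that obey this variance bound. Put

$$e(Q):=\|F_{P'}(x(Q))-F_Q(x(Q))\|.$$

By Markov's inequality, $e(\hat Q)\le\epsilon/8$ with probability at least $3/4$. For a given $Q$, we can also estimate $e(Q)$ by replacing $P'$ with the empirical law of a validation group of $\lceil256(\sigma+\epsilon/2)^2/\epsilon^2\rceil$ observations. This estimate has error at most $\epsilon/8$ with probability at least $3/4$. Since $h\le Cd\ell$ and $\ell_0\le C\ell$, one run of the estimator and one validation group together use

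$$N'\le Cd\ell^3(\sigma^2/\epsilon^2+\ell)$$

observations.

Let $B:=\lfloor N/N'\rfloor$. If $B=0$, output any point mass. Otherwise form $B$ independent candidates and $B$ independent validation groups. Score each candidate by the median of its $B$ estimates, and let $Q^N$ be a candidate of least score.

Some candidate has $e\le\epsilon/8$, except with probability at most $4^{-B}$. By Hoeffding's inequality, all scores are correct to within $\epsilon/8$, except with probability at most $Be^{-B/8}$. Outside these two events $e(Q^N)\le3\epsilon/8$, and so $\|F_P(x^N)-F_{Q^N}(x^N)\|<\epsilon$. The failure probability is therefore at most

$$\min\{1,\,4^{-B}+Be^{-B/8}\}\le\min\{1,\,8e^{-N/(16N')}\}\le2e^{-N/(48N')},$$

where the last step uses $\min\{1,u\}\le u^{1/3}$. □

### 2.3. *Metric regularity and comparison with SAA*

As in Xu (2010), a regularity condition converts the residual bound into a bound on distance. Let $X^*$ be the solution set of (1.1). If $F_P+\mathcal N_{\mathcal K}$ is metrically regular at $x^*\in X^*$ for $0$ with modulus less than $\tau$, then

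$$\operatorname{dist}(x,X^*)\le\tau\,r(x)\quad\text{for all }x\in\mathcal K\text{ near }x^*.\tag{2.12}$$

Only this consequence is needed.

**Corollary 2.1.** *Let Assumption 2.1 hold with $\mathcal X$ compact, and let (2.12) hold at every $x^*\in X^*\cap\mathcal X$. There is $\epsilon_0>0$, depending on the problem, such that for $\epsilon\le\epsilon_0$ the point $x^N$ of Theorem 2.2 satisfies*

$$\operatorname{Prob}\{\operatorname{dist}(x^N,X^*)>\tau\epsilon\}\le2e^{-N/N_0}.$$

**Proof.** The inequality in (2.12) holds on a relatively open set $U\supset X^*\cap\mathcal X$. The graph of $F_P+\mathcal N_{\mathcal K}$ is closed, so $r$ is lower semicontinuous. It is positive on the compact set $\mathcal X\setminus U$, and hence exceeds some $\epsilon_0\in(0,M]$ there. Now apply (2.11). □

The empirical law cannot take the place of $Q^N$. Dimension-dependent failure of SAA is known in convex optimization (Feldman, 2016). The following example shows that it occurs under our assumptions, with a unique SAA solution.

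Let $\xi$ be uniform on $\{-1,1\}^k$, put $a=k^{-1/2}$, and define

$$\mathcal K=[-a,a]^k\times[-1,1],\qquad F(u,y,\xi)=\big(-a\xi,\ y-\sin(u^T\xi)\big).\tag{2.13}$$

Assumption 2.1 holds with $d=1$, $M=\sigma=3$ and $\Lambda=1+\sqrt k$. Moreover, $F_P(u,y)=(0,y)$, so that $r(u,y)=\operatorname{dist}((u,y),X^*)=|y|$.

**Proposition 2.1.** *For odd $N\ge k$, the SAA problem for (2.13) has a unique solution, whose expected residual is at least $\frac17\sqrt{k/N}$. The same holds if the empirical law is replaced by the product of its marginals.*

**Proof.** The sample means $\bar\xi_j$ are nonzero. For either choice of $Q$, the unique solution of (1.2) is therefore

$$u_j=a\operatorname{sign}\bar\xi_j,\qquad y=\mathbb E_Q[\sin(u^T\xi)].$$

Let $\mu:=\mathbb E|\bar\xi_1|$. The second and fourth moments of $\bar\xi_1$ give $(3N)^{-1/2}\le\mu\le N^{-1/2}$. For each $i$, the signs $\xi^i_j\operatorname{sign}\bar\xi_j$, $j=1,\dots,k$, are independent with mean $\mu$. By independence of the columns, for either choice of $Q$,

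$$\mathbb Ey=\operatorname{Im}(\cos a+\mathrm i\mu\sin a)^k.$$

This complex number has modulus at least $(\cos a)^k\ge\cos1>1/2$. Its argument $\theta=k\arctan(\mu\tan a)$ satisfies

$$\tfrac\pi4\mu\sqrt k\le\theta\le\mu\sqrt k\tan1<\tfrac\pi2.$$

Since $\sin\theta\ge2\theta/\pi$, we get $\mathbb E|y|\ge\mu\sqrt k/4\ge\frac17\sqrt{k/N}$. □

## 3. Stochastic Complementarity Problems

For $\mathcal K=\mathbb R^n_+$, problem (1.1) is the complementarity problem

$$x\ge0,\qquad F_P(x)\ge0,\qquad x^TF_P(x)=0.\tag{3.1}$$

With the Fischer–Burmeister function $\psi(s,t)=\sqrt{s^2+t^2}-s-t$, it is equivalent to $H_P(x)=0$, where

$$H_Q(x):=\big(\psi(x_i,(F_Q(x))_i)\big)_{i=1}^n.$$

The feasible set is now unbounded, and a standard boundary condition takes the place of compactness.

**Theorem 3.1.** *Suppose that for some $R>0$ we have $x^TF(x,\xi)>0$ whenever $x\ge0$, $\|x\|=R$ and $\xi\in\Xi$. Let Assumption 2.1(a) and (c) hold with $\mathcal X=\{x\ge0:\|x\|\le R\}$. For $0<\epsilon\le M$ there is an estimator $x^N\in\mathcal X$ such that, with $N_0$ as in (1.3),*

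$$\operatorname{Prob}\{\|H_P(x^N)\|>2\epsilon\}\le2e^{-N/N_0}.$$

**Proof.** For each $Q$, the variational inequality for $F_Q$ on $\mathcal X$ has a solution $x$. Testing it against the origin gives $x^TF_Q(x)\le0$, so $\|x\|<R$. Thus $x$ solves the problem on all of $\mathbb R^n_+$, and Assumption 2.1(b) holds.

Let $Q^N$ and $x^N$ be given by Theorem 2.2. Then $H_{Q^N}(x^N)=0$. Since $\psi$ is 2-Lipschitz in its second argument,

$$\|H_P(x^N)\|\le2\|F_P(x^N)-F_{Q^N}(x^N)\|,$$

and (2.11) applies. □

## 4. Application to Stochastic Programs with Stochastic Constraints

Let $X\subset\mathbb R^n$ be nonempty, compact and convex. Consider the possibly nonconvex program

$$\min_{x\in X}\ \mathbb E_P[f(x,\xi)]\quad\text{s.t.}\quad\mathbb E_P[c_i(x,\xi)]\le0\ \ (1\le i\le s),\qquad\mathbb E_P[c_i(x,\xi)]=0\ \ (s<i\le p).\tag{4.1}$$

Write $c=(c_1,\dots,c_p)$ and $c_P=\mathbb E_Pc$. Assume that $\nabla_xf$, $c$ and the Jacobian $\nabla_xc$ are continuous, bounded in norm by $M_0$, and $\Lambda_0$-Lipschitz in $\xi$ with respect to $\|\cdot\|_\infty$. For the Jacobian we use the operator norm.

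Put $\mathcal C=\mathbb R^s_+\times\mathbb R^{p-s}$ and

$$F(x,\mu,\xi):=\big(\nabla_xf(x,\xi)+\nabla_xc(x,\xi)^T\mu,\ -c(x,\xi)\big).$$

The Karush–Kuhn–Tucker pairs of (4.1) are the points of $X\times\mathcal C$ at which

$$r_{\rm KKT}(x,\mu):=\operatorname{dist}\big(0,F_P(x,\mu)+\mathcal N_{X\times\mathcal C}(x,\mu)\big)$$

vanishes.

We impose a constraint qualification on the true problem only. Suppose that there is $\gamma>0$ such that, for all $x\in X$ and all unit vectors $\mu\in\mathcal C$,

$$\operatorname{dist}\big(0,\nabla c_P(x)^T\mu+\mathcal N_X(x)\big)+\operatorname{dist}\big(c_P(x),\mathcal N_{\mathcal C}(\mu)+\mathbb R_+\mu\big)\ge\gamma.\tag{4.2}$$

This is a quantitative form of two requirements: the Mangasarian–Fromovitz condition holds at feasible points, and no infeasible point is stationary for the squared constraint violation. The programs obtained by replacing $P$ with other laws need not be feasible.

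**Theorem 4.1.** *Let Assumption 2.1(a) and (4.2) hold, let $B:=4M_0/\gamma$, and let $0<\epsilon\le\min\{M_0,\gamma/3\}$. There is an estimator $(x^N,\mu^N)\in X\times\mathcal C$ such that*

$$\operatorname{Prob}\{r_{\rm KKT}(x^N,\mu^N)>\epsilon\}\le2e^{-N/N_0},$$

*where $N_0$ is given by (1.3) with $M=\sigma=(B+2)M_0$ and $\Lambda=(B+2)\Lambda_0$.*

**Proof.** Apply Theorem 2.2 on the compact convex set $\mathcal K=X\times\mathcal C_B$, where $\mathcal C_B=\{\mu\in\mathcal C:\|\mu\|\le B\}$. Suppose that the output $(x,\mu)$ has residual at most $\epsilon$. We claim that $\|\mu\|<B$.

If $\|\mu\|=B$, then $\mathcal N_{\mathcal C_B}(\mu)=\mathcal N_{\mathcal C}(\mu)+\mathbb R_+\mu$. At the unit vector $\mu/B$, the first term of (4.2) is at most $(M_0+\epsilon)/B\le\gamma/2$, and the second is at most $\epsilon\le\gamma/3$. This contradicts (4.2).

Hence $\mathcal N_{\mathcal C_B}(\mu)=\mathcal N_{\mathcal C}(\mu)$, and so $r_{\rm KKT}(x,\mu)\le\epsilon$. □
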